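# An ℓ₁-Merit Function SQP Method Using Function Approximations of Unknown Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops a sequential quadratic programming (SQP) method with $\ell_1$-merit function for equality-constrained problems that are accessible only through a sequence of models of increasing cost. The method is given no error bounds, convergence rates, or Lipschitz constants. We assume that the uniform model errors are summable, that the model derivatives are Lipschitz continuous, and that the merit function is bounded below. We then bound the total evaluation cost of reaching an $\epsilon$-critical point of the merit function.

Suppose that accuracy $\delta$ costs $\delta^{-\gamma}$ and that the curvature of the differences between consecutive models decays like $\delta^\theta$, $0\le\theta\le1$. For $\gamma\neq\theta$ the cost is $O(\epsilon^{-\max\{2,\,2+\gamma-\theta\}})$. In sufficiently high dimension, no deterministic first-order method has a smaller worst-case order, even if it is told the exact error of every evaluation. For $\gamma=\theta$ the bounds differ by a logarithm. In contrast, for $\theta=0$, a deterministic method that never returns to a cheaper model and knows the errors only up to a constant $M$ loses a power of $M$.

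For an objective that is bounded below and has bounded gradient, and under a uniform constraint qualification, the upper bound extends to the first-order optimality conditions, with an automatically selected penalty parameter.

## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ cannot be evaluated directly. Instead, there are models $F_\ell=(f_\ell,c_\ell)$ of $F=(f,c)$ for the levels $\ell=0,1,2,\dots$, and one evaluation of $F_\ell$ and its Jacobian costs $2^\ell$. For example, $F_\ell$ may be the best discretization or reduced-order model of an underlying partial differential equation that can be evaluated at this cost.

Algorithms for such problems usually select the model with the help of an error estimate, and the constant in this estimate is rarely known. Grundvig and Heinkenschloss [10] prove global convergence of an $\ell_1$-merit function SQP method in this situation. Following [11], they require that a power $e^\omega$, $\omega<1$, of the estimate $e$ be smaller than a fraction of the merit function decrease.

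This safeguard can be expensive. If $e=2^{-\ell/\gamma}$ at all points, an iteration that decreases the merit function by $O(\epsilon^2)$ needs a model whose cost is of order at least $\epsilon^{-2\gamma/\omega}$. The paper [10] closes by proposing a numerical study of how the choice of error estimate affects overall performance. We address the underlying theoretical question: how much does information about the model errors reduce the worst-case cost of solving (1.1)?

Our bounds apply to general error sequences, but they are easiest to read for power laws. Let the errors in the values and Jacobians of $F_\ell$ be at most $M2^{-\ell/\gamma}$. Let the Jacobian of $F_\ell-F_{\ell-1}$, with $F_{-1}=0$, be Lipschitz continuous with constant $\Lambda2^{-\theta\ell/\gamma}$. The case $\theta=0$ covers models with uniformly Lipschitz continuous derivatives, as assumed in [10]. The case $\theta=1$ describes models whose second derivatives converge as fast as their values. Let $\Delta$ bound the initial gap in the merit function. Assume $\Lambda,\Delta\ge1$, and $M\le\Lambda$ if $\theta=1$. Define

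$$W(\epsilon)=\Delta\Lambda\,\epsilon^{-2}\,(M/\epsilon)^{\max\{\gamma-\theta,\,0\}}. \tag{1.2}$$

The following statements hold as $\epsilon\to0$, with constants that depend only on $\gamma$ and $\theta$.

1. If $\gamma\ne\theta$, a method that knows none of $\gamma,\theta,M,\Lambda,\Delta,\epsilon$ reaches an $\epsilon$-critical point of the merit function at cost $O(W(\epsilon))$. See Theorem 3.6 and Corollary 4.3.
2. Every deterministic first-order method needs cost $\Omega(W(\epsilon))$ on some problem of sufficiently high dimension. This holds even if the method knows all parameters and the exact error of every evaluation. See Theorem 4.2.
3. Let $\theta=0$, and consider a deterministic method that only refines its models and knows the errors only up to their constant. It exceeds the optimal worst-case cost by a factor $\Omega(M^{\gamma/(\gamma+1)})$ when the constant is $1$ or when it is $M$. See Theorem 4.4.

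For $\gamma\neq\theta$, error information therefore improves the deterministic worst-case cost by at most a constant factor, provided that the method may return to cheaper models. For $\gamma=\theta$ our upper and lower bounds differ by a factor $\log(M/\epsilon)$, and we do not close this gap.

Methods that control the model accuracy through error estimates or level-dependent thresholds include [10], [11], [16], [18], [19]. Their analyses establish convergence, but not the total cost. First-order corrections of cheap models are used in [1], [9], [14]. For two levels without constraints, the number of accurate evaluations can be governed by the smoothness of the model difference [17]. Recent work on total cost includes the allocation of iterations to successive fidelities [2] and randomized multilevel methods for convex problems with a given cost law [15]. Adaptation to an unknown fidelity law has been studied for derivative-free global optimization in [6].

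Several of our tools come from earlier work. Sums of linearizations at different points, with quadratic terms, are used in Mairal's incremental majorization method [13]. The telescoping sum over levels and the square-root form of the cost bound parallel multilevel Monte Carlo [8]. Our comparison of candidates from different levels is in the spirit of Lepskii's method [12]. The lower bounds use the chain function of Carmon, Duchi, Hinder, and Sidford [4] and a cutoff similar to that in [3].

Section 2 introduces the criticality measure and the assumptions. Section 3 develops the algorithm and bounds its cost. Section 4 proves the lower bounds.

## 2 ℓ₁-Merit Function and Model Hierarchy

### 2.1 Criticality Measure

The penalty parameter $\rho\ge1$ is fixed, except in Section 3.4. The Euclidean norm is $\|\cdot\|$. For $v=(a,b)\in\mathbb R\times\mathbb R^m$ and $J\in\mathbb R^{(1+m)\times n}$ set

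$$\Phi(v)=a+\rho\|b\|_1,\qquad |v|=|a|+\rho\|b\|_1,\qquad |J|=\max_{\|s\|\le1}|Js|.$$

The function $\Phi$ is convex and $1$-Lipschitz with respect to $|\cdot|$. The merit functions are $\phi=\Phi\circ F$ and $\phi_\ell=\Phi\circ F_\ell$. As in [5], criticality is measured by

$$\chi(v,J)=\Phi(v)-\min_{\|s\|\le1}\Phi(v+Js).$$

We write $\chi(x)=\chi(F(x),F'(x))$ and $\chi_\ell(x)=\chi(F_\ell(x),F_\ell'(x))$. A point $x$ is $\epsilon$-critical if $\chi(x)\le\epsilon$.

**Lemma 2.1.**

(a) $|\chi(v,J)-\chi(\tilde v,\tilde J)|\le2|v-\tilde v|+|J-\tilde J|$.

(b) There is a $\lambda$ with $\|\nabla f(x)-c'(x)^T\lambda\|\le\chi(x)$.

(c) Suppose that $\|\nabla f(x)\|\le G$, that $c'(x)$ has full row rank with smallest singular value at least $\nu>0$, and that $\rho\ge2G/\nu$. If $\chi(x)<\rho\nu/2$, then $\rho\|c(x)\|_1\le2\chi(x)$.

**Proof:** Part (a) follows from the Lipschitz continuity of $\Phi$. Since $\Phi(a,b)=\max_{\|\lambda\|_\infty\le\rho}(a-\lambda^Tb)$, the minimax theorem gives

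$$\chi(x)=\min_{\|\lambda\|_\infty\le\rho}\Big\{\|\nabla f(x)-c'(x)^T\lambda\|+\big(\rho\|c(x)\|_1+\lambda^Tc(x)\big)\Big\}.$$

Both terms are nonnegative, which proves (b).

For (c), assume $c(x)\neq0$. The minimum norm solution of $c'(x)s=-c(x)$ satisfies $\|s\|\le\|c(x)\|_1/\nu$. Using the step $ts$ with $t=\min\{1,\nu/\|c(x)\|_1\}$ gives

$$\chi(x)\ge t(\rho-G/\nu)\|c(x)\|_1\ge\tfrac\rho2\min\{\|c(x)\|_1,\nu\},$$

and (c) follows. □

### 2.2 Models and Cost

Set $F_{-1}=0$ and $D_\ell=F_\ell-F_{\ell-1}$. The starting point is $x_0$.

**Assumptions 2.2.** The functions $F$ and $F_\ell$ are continuously differentiable, and the following conditions hold.

(i) There is a nonincreasing summable sequence $\{\delta_\ell\}$ such that $|F_\ell(x)-F(x)|\le\delta_\ell$ and $|F_\ell'(x)-F'(x)|\le\delta_\ell$ for all $x$.

(ii) There are constants $\Lambda_\ell>0$, with $\Lambda_0\ge1$, such that $|D_\ell'(x)-D_\ell'(y)|\le\Lambda_\ell\|x-y\|$ for all $x,y$.

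(iii) $\phi(x_0)-\inf\phi\le\Delta$ for some $\Delta\ge1$.

The algorithm uses none of these constants. The analysis uses

$$\sigma_L=\sum_{\ell\ge L}\delta_\ell,\qquad A_L=\sum_{\ell=0}^L\sqrt{2^\ell\Lambda_\ell}\ \ge1.$$

By Lemma 2.1(a) and the Lipschitz continuity of $\Phi$,

$$|\phi_\ell(x)-\phi(x)|\le\delta_\ell,\qquad|\chi_\ell(x)-\chi(x)|\le3\delta_\ell. \tag{2.1}$$

A *deterministic method* issues queries $(x,\ell)$, each determined by the previous answers. For each query it pays $2^\ell$ and receives $F_\ell(x)$ and $F_\ell'(x)$. For every budget $w$ it provides a point $\hat x(w)$ that depends only on the queries completed within this budget. Its *cost for the tolerance* $\epsilon$ is

$$\inf\{w_0:\ \chi(\hat x(w))\le\epsilon\text{ for all }w\ge w_0\}.$$

Only model evaluations are counted.

## 3 ℓ₁-Merit Function SQP without Error Bounds

The algorithm is controlled by a price $\kappa$. This is, up to a constant, the evaluation cost it is willing to pay per unit decrease of the merit function. We first fix $\kappa$ and a finest level $L$.

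### 3.1 Basic Algorithm

Each level $\ell\le L$ has an anchor $z_\ell$ and a radius $r_\ell\in(0,1]$. The iterate $x$ always satisfies $\|x-z_\ell\|\le r_\ell$ for all $\ell\le L$. Define

$$\widetilde F(y)=\sum_{\ell=0}^L\big[D_\ell(z_\ell)+D_\ell'(z_\ell)(y-z_\ell)\big],\qquad U(y)=\kappa\,\Phi(\widetilde F(y))+\sum_{\ell=0}^L2^\ell\,\frac{\|y-z_\ell\|^2}{r_\ell^2}. \tag{3.1}$$

The minimization of $U$ is an $\ell_1$-penalized SQP subproblem [7] whose Hessian is a positive multiple of the identity. When $x$ reaches the boundary of the ball of level $\ell$, the corresponding quadratic term equals the cost $2^\ell$ of that level. Moving the anchor to $x$ removes this term, and the resulting decrease of $U$ pays for the evaluation.

The radii are adapted using the observed discrepancies

$$E_\ell=\big|D_\ell(x)-D_\ell(z_\ell)-D_\ell'(z_\ell)(x-z_\ell)\big|+r_\ell\,\big|D_\ell'(x)-D_\ell'(z_\ell)\big|.$$

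---

**Algorithm 1: SQP Algorithm for a Given Price and Finest Level**

*Input:* $\kappa$, $L$, radii $r_0,\dots,r_L$, and a point $x$ at which the levels $0,\dots,L$ have been evaluated. All anchors are set to $x$.

1. Compute the minimizer $y$ of $U$.
2. If $\|y-z_\ell\|\le r_\ell$ for all $\ell$, set $x=y$ and $j=L$, and call the step *full*. Otherwise, move $x$ to the last point of the segment $[x,y]$ that lies in all balls, and choose $j$ with $\|x-z_j\|=r_j$.
3. For $\ell=0,\dots,j$, evaluate level $\ell$ at $x$ and test whether
$$\kappa E_\ell\le2^{\ell-2}. \tag{3.2}$$
Leave this loop at the first failure. Let $k$ be the last level evaluated.
4. Set $z_0=\dots=z_k=x$. If (3.2) failed at level $k$, halve $r_k$.
5. If the step was full and no test failed, return $x$. Otherwise go to 1.

---

Set $\beta_0=2\Lambda_0$ and $\beta_\ell=8\delta_{\ell-1}$ for $\ell\ge1$. Throughout this section, Assumptions 2.2 hold.

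**Lemma 3.1.** If $\|x-z_\ell\|\le r_\ell\le1$, then

$$E_\ell\le\min\{\tfrac32\Lambda_\ell r_\ell^2,\ \beta_\ell r_\ell\}. \tag{3.3}$$

**Proof:** The first bound follows from Assumption 2.2(ii). For $\ell=0$ it implies the second. For $\ell\ge1$, Assumption 2.2(i) gives $|D_\ell'|\le2\delta_{\ell-1}$ everywhere. Hence each of the two terms in $E_\ell$ is at most $4\delta_{\ell-1}r_\ell$. □

**Lemma 3.2.** Algorithm 1 terminates. If it starts at $x^-$ and returns $x^+$, its cost is at most

$$4\kappa\big(\phi_L(x^-)-\phi_L(x^+)\big)+16\kappa\sum\beta_kr_k+4\cdot2^L.$$

The sum extends over the failed tests, where $k$ is the level of the test and $r_k$ is the radius before it is halved.

**Proof:** Consider one iteration. Let $w$ be its cost, and let $u$ be the change of $U(x)$, including the change of the function $U$. The move in line 2 does not increase $U(x)$, because $U$ is convex and $y$ is its minimizer. Line 4 changes $\widetilde F(x)$ by at most $\sum_{\ell\le k}E_\ell$ and removes the quadratic terms of the levels $\ell\le k$. In terms of the anchors and radii before line 4,

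$$u\le\kappa\sum_{\ell\le k}E_\ell-\sum_{\ell\le k}2^\ell\frac{\|x-z_\ell\|^2}{r_\ell^2},\qquad w\le2^{k+1}.$$

There are three cases.

(a) The step is not full and no test fails. Then $k=j$ and $u\le2^{j-1}-2^j=-2^{j-1}$. Thus $w+4u\le0$.

(b) The test fails at level $k$. By (3.3),

$$2^{k-2}<\kappa E_k\le\kappa\beta_kr_k. \tag{3.4}$$

Hence $u\le2^{k-2}+\kappa E_k\le2\kappa\beta_kr_k$ and $w\le8\kappa\beta_kr_k$. Thus $w+4u\le16\kappa\beta_kr_k$.

(c) The step is full and no test fails. Then $u\le2^{L-1}$, so $w+4u\le4\cdot2^L$, and the algorithm returns.

Each failure halves a radius, so (3.4) shows that case (b) occurs only finitely often. By (3.3) and (2.1),

$$U(x)\ge\kappa\Big(\inf\phi-\delta_L-\sum_{\ell\le L}\beta_\ell\Big).$$

Since $u\le-1/2$ in case (a), this case also occurs only finitely often. Therefore the algorithm terminates.

At the beginning and at the end, all anchors equal $x$, so that $U(x)=\kappa\phi_L(x)$. Summing the bounds for $w+4u$ proves the claim. □

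**Lemma 3.3.** The point returned by Algorithm 1 satisfies $\chi_L(x^+)\le3P_L$, where

$$P_L=\sum_{\ell=0}^L\frac{2^\ell}{\kappa r_\ell}$$

is computed with the final radii.

**Proof:** Let $\widetilde F$ and $U$ be the functions used in the last execution of line 1, and let $Q$ be the quadratic sum in (3.1). Since $x^+$ minimizes $U$, the vector $-\nabla Q(x^+)/\kappa$ is a subgradient of $\Phi\circ\widetilde F$ at $x^+$. Its norm is at most $2P_L$. Hence $\chi(\widetilde F(x^+),\widetilde F')\le2P_L$.

All tests were passed and $r_\ell\le1$. Therefore

$$2|F_L(x^+)-\widetilde F(x^+)|+|F_L'(x^+)-\widetilde F'|\le\sum_{\ell\le L}\frac{2E_\ell}{r_\ell}\le\frac{P_L}2.$$

Lemma 2.1(a) completes the proof. □

### 3.2 Selection of the Finest Level

A finer level has a smaller error, but at a given price it is solved less accurately. The best level depends on the unknown errors. We therefore run Algorithm 1 for a whole range of levels at the same price, each run starting from the previous result. The merit function decreases in Lemma 3.2 then telescope, so that the cost bound for all runs together has the same order as that for one run.

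---

**Algorithm 2: SQP Algorithm without Error Bounds**

For $p=0,1,2,\dots$ perform the following *pass*.

1. Set $\kappa=2^p$, $K=\lfloor p/2\rfloor$, and $x^{(K-1)}=x_0$. Set $r_\ell=r_\ell^0:=\min\{1,2^{(\ell-K)/2}\}$ for all $\ell\le p$.
2. For $L=K,\dots,p$:
   - Evaluate at $x^{(L-1)}$ those levels $\ell\le L$ that are not yet available there.
   - Run Algorithm 1 from $x^{(L-1)}$ with the current radii. Call the result $x^{(L)}$.
   - If $L=K$, set $\hat x=x^{(L)}$. Otherwise evaluate level $L$ at $\hat x$, and replace $\hat x$ by $x^{(L)}$ if $\chi_L(x^{(L)})\le\frac12\chi_L(\hat x)$.
3. Report $\hat x_p=\hat x$.

---

The point $\hat x(w)$ is the last point reported within the budget $w$, or $x_0$ if there is none.

### 3.3 Convergence and Cost

**Lemma 3.4.** Pass $p$ costs at most $2^p(16\Delta+\eta_p)$, where

$$\eta_p=8\sigma_K+32\sum_{\ell\ge0}\beta_\ell r_\ell^0.$$

Moreover, $\eta_p\le64\Lambda_0+264\sigma_0$, and $\eta_p\to0$ as $p\to\infty$.

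**Proof:** By (2.1),

$$\sum_{L=K}^p\big(\phi_L(x^{(L-1)})-\phi_L(x^{(L)})\big)\le\Delta+2\sigma_K.$$

The radii are not reset during a pass. Hence the radii at which level $\ell$ fails sum to at most $2r_\ell^0$. For each $L$, the evaluations outside Algorithm 1 cost at most $2\cdot2^L$. Lemma 3.2 therefore bounds the cost of the pass by

$$4\kappa(\Delta+2\sigma_K)+32\kappa\sum_\ell\beta_\ell r_\ell^0+12\kappa.$$

This proves the first claim, because $\Delta\ge1$.

The bound on $\eta_p$ follows from $\sum_\ell\beta_\ell=2\Lambda_0+8\sigma_0$. For fixed $\ell$ we have $r_\ell^0\to0$ as $p\to\infty$, so $\eta_p\to0$ by dominated convergence. □

**Lemma 3.5.** With $\kappa=2^p$, for every $L\in\{0,\dots,p\}$,

$$\chi(\hat x_p)\le24\,\frac{2^L}\kappa+54\,\frac{A_L}{\sqrt\kappa}+400\,\sigma_L. \tag{3.5}$$

**Proof:** Set $N=\max\{L,K\}$. We first bound $P_N$ at the end of the run with finest level $N$. The initial radii satisfy

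$$\sum_{\ell\le N}\frac{2^\ell}{r_\ell^0}\le4\cdot2^N.$$

If $r_\ell\neq r_\ell^0$, then (3.2) failed at the radius $2r_\ell$. In this case (3.3) gives

$$2^{\ell-2}<\kappa\min\{6\Lambda_\ell r_\ell^2,\ 2\beta_\ell r_\ell\},\qquad\text{hence}\qquad\frac{2^\ell}{\kappa r_\ell}\le\min\Big\{5\sqrt{2^\ell\Lambda_\ell/\kappa},\ 8\beta_\ell\Big\}.$$

Use the first bound for $\ell\le L$ and the second for $\ell>L$. Since $2^N\le2^L+\sqrt\kappa$ and $A_L\ge1$, we obtain

$$P_N\le4\,\frac{2^L}\kappa+9\,\frac{A_L}{\sqrt\kappa}+64\,\sigma_L. \tag{3.6}$$

After level $N$ has been processed, the selection rule ensures $\chi_N(\hat x)\le2\chi_N(x^{(N)})$. By Lemma 3.3 and (2.1), $\chi(\hat x)\le6P_N+3\delta_N$ at this time. If $\hat x$ is replaced at a later level $i$, then

$$\chi(x^{(i)})\le\tfrac12\big(\chi(\hat x)+3\delta_i\big)+3\delta_i\le\max\{\chi(\hat x),\,9\delta_N\}.$$

Thus $\chi(\hat x_p)\le6P_N+9\delta_N$. Inserting (3.6) and $\delta_N\le\sigma_L$ proves (3.5). □

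**Theorem 3.6.** Let Assumptions 2.2 hold and let $\epsilon\in(0,1]$. Let $L$ be the smallest level with $\sigma_L\le\epsilon/1200$. The cost of Algorithm 2 for the tolerance $\epsilon$ is at most

$$C\,\big(\Delta+\eta(\epsilon)\big)\Big(\frac{A_L^2}{\epsilon^2}+\frac{2^L}\epsilon\Big), \tag{3.7}$$

where $C$ is an absolute constant. The quantity $\eta(\epsilon)$ depends only on $\epsilon$, $\{\delta_\ell\}$, and $\{\Lambda_\ell\}$. It is at most $128\Lambda_0+528\sigma_0$ and tends to zero as $\epsilon\to0$.

**Proof:** Let $p$ be the smallest integer with

$$2^p\ge\max\{72\cdot2^L/\epsilon,\ (162A_L/\epsilon)^2\}.$$

Then $p\ge L$. In pass $p$ and in all later passes, each term in (3.5) is at most $\epsilon/3$.

By Lemma 3.4, the passes $0,\dots,p$ cost at most $2^p(32\Delta+\eta(\epsilon))$, where $\eta(\epsilon)=\sum_{q\le p}2^{q-p}\eta_q$. This gives (3.7). The properties of $\eta(\epsilon)$ follow from Lemma 3.4, because $p\to\infty$ as $\epsilon\to0$. □

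The intermediate models may also be built around the iterates. In line 4 of Algorithm 1, one may replace $F_0,\dots,F_{k-1}$ by new models, for example reduced-order models of $F_k$ constructed at $x$. This does not change $\widetilde F$, since the first $k+1$ differences still sum to $F_k$ and have the same anchor.

Apart from (3.3), the proofs use the errors only of the finest model of a run, and this model is not replaced during that run. Hence Theorem 3.6 remains valid, with a larger constant, if the replacement costs $O(2^k)$ and (3.3) continues to hold at the iterates.

### 3.4 Selection of the Penalty Parameter

We now modify pass $p$ as follows. It is executed for $\rho=1,2,4,\dots,2^p$ until its result satisfies

$$\rho\|c_p(\hat x_p)\|_1\le2\chi_p(\hat x_p). \tag{3.8}$$

Only the last result is reported.

**Corollary 3.7.** Let Assumptions 2.2 hold for $\rho=1$, with $\Delta\ge f(x_0)-\inf f+\|c(x_0)\|_1$. Suppose that there are $G,\nu>0$ such that, for all $x$, $\|\nabla f(x)\|\le G$ and $c'(x)$ has full row rank with smallest singular value at least $\nu$. Let $\bar\rho$ be the smallest power of two with $\bar\rho\ge\max\{1,8G/\nu\}$, and let $L$ be the smallest level with $\sigma_L\le\epsilon/(6000\bar\rho)$.

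There is an absolute constant $C$ such that, for all sufficiently small $\epsilon$ and all budgets

$$w\ge C\bar\rho^{\,2}\Delta\Big(\frac{A_L^2}{\epsilon^2}+\frac{2^L}\epsilon\Big),$$

the point $x=\hat x(w)$ of the modified algorithm satisfies

$$\min_\lambda\|\nabla f(x)-c'(x)^T\lambda\|\le\epsilon\qquad\text{and}\qquad\|c(x)\|_1\le\epsilon.$$

**Proof:** For the penalty parameter $\rho$, Assumptions 2.2 hold with $\rho\delta_\ell$, $\rho\Lambda_\ell$, and $\rho\Delta$. For $\rho\le\bar\rho$, Lemma 3.5 gives

$$\chi(\hat x_p)\le\vartheta_p:=\min_{i\le p}\Big\{24\cdot2^{i-p}+54\sqrt{\bar\rho}\,A_i2^{-p/2}+400\bar\rho\,\sigma_i\Big\}.$$

We have $\vartheta_p\to0$ and $400\bar\rho\,\delta_p\le\vartheta_p$. By (2.1), $\chi_p(\hat x_p)\le2\vartheta_p$.

For large $p$, the model $F_p$ satisfies the gradient and rank conditions with $2G$ and $\nu/2$. Lemma 2.1(c), applied to $F_p$, shows that (3.8) holds for $\rho=\bar\rho$ at the latest. The reported point then satisfies $\|c(\hat x_p)\|_1\le\delta_p+4\vartheta_p\le5\vartheta_p$. By Lemma 2.1(b), its stationarity residual is at most $\vartheta_p$.

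Each such pass costs at most $2\bar\rho\,2^p(16\Delta+\eta_p)$. The finitely many earlier passes contribute a cost that is independent of $\epsilon$. Choosing $p$ such that each of the three terms with $i=L$ is at most $\epsilon/15$, and summing as in the proof of Theorem 3.6, gives the result. □

## 4 Lower Bounds

A deterministic method is *informed* if it knows $\epsilon$ and all constants in Assumptions 2.2, and if each query $(x,\ell)$ also returns the exact errors $|F_\ell(x)-F(x)|$ and $|F_\ell'(x)-F'(x)|$. Such a method has a perfect a posteriori error estimator at no cost.

### 4.1 Construction of the Problems

Define

$$\Psi(t)=\begin{cases}0,&t\le\frac12,\\ \exp\big(1-(2t-1)^{-2}\big),&t>\frac12,\end{cases}\qquad\Gamma(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds.$$

For $y\in\mathbb R^T$, with the convention $y_0=1$, let

$$\bar g(y)=\sum_{i=1}^T\big[\Psi(-y_{i-1})\Gamma(-y_i)-\Psi(y_{i-1})\Gamma(y_i)\big].$$

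We use the following facts from [4, Lemmas 1–3].

- The function $\Psi$ is smooth, and it and each of its derivatives are bounded.
- $\bar g(0)-\inf\bar g\le12T$.
- The gradient $\nabla\bar g$ is Lipschitz continuous, with a constant that is independent of $T$.
- If $y_T=0$, then $\|\nabla\bar g(y)\|>1$.

The gradient of $\bar g$ reveals at most one new coordinate at a time. We subtract a uniformly small function that hides this coordinate. Set $a(t)=\sqrt e\,(\Psi(t)+\Psi(-t))$. Choose a smooth function $\zeta$ that equals $1$ near $0$ and vanishes on $[1/16,\infty)$, and define

$$\bar h(y)=-\sum_{i=1}^Ta(y_{i-1})\,y_i\,\zeta\Big(\sum_{k\ge i}y_k^2\Big).$$

The $i$th term is supported in the set where $|y_{i-1}|\ge\frac12$ and $\sum_{k\ge i}y_k^2\le\frac1{16}$. These closed sets are pairwise disjoint. Hence there is an absolute constant $B\ge1$ that bounds $|\bar h|$, $\|\nabla\bar h\|$, $\|\nabla^2\bar h\|$, and the Lipschitz constant of $\nabla\bar g$.

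Suppose that $y_k=0$ for all $k>j$. Direct differentiation gives $\partial_k\bar g(y)=\partial_k\bar h(y)=-a(y_{k-1})$ for $k>j$. Therefore

$$\partial_k\bar g(y)=0\quad\text{for }k>j+1,\qquad\partial_k(\bar g-\bar h)(y)=0\quad\text{for }k>j. \tag{4.1}$$

In the next two statements, $\{\delta_\ell\}$, $\{\Lambda_\ell\}$, and $\Delta$ are given constants as in Assumptions 2.2, with $\Lambda_\ell\le\Lambda_0$ for all $\ell$. We set $\delta_{-1}=1$ and assume

$$0<\epsilon\le\frac1{10B}\min\{1,\delta_{L-1},\Lambda_0,\dots,\Lambda_L\}. \tag{4.2}$$

Define $T_\ell=\lfloor\Delta\Lambda_\ell/(96B\epsilon^2)\rfloor$. By (4.2), $T_\ell\ge1$ for $\ell\le L$.

**Lemma 4.1.** Let $I\subset\{0,\dots,L\}$, and let $q_\ell>0$, $\ell\in I$, be weights with sum one. For every informed method and every budget $w$, there is a problem with $m=1$ that has the following properties.

(a) Assumptions 2.2 hold. Moreover, $F_j=F$ for $j\ge L$, and every $F_j'$ is Lipschitz continuous with constant $\Lambda_0$.

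(b) Let $N_\ell$ be the number of queries of level at least $\ell$ made within the budget $w$. If $\chi(\hat x(w))\le\epsilon$, then the levels $\ell\in I$ with $N_\ell\ge T_\ell$ have total weight at least $3/4$.

**Proof:** Let $n=\sum_{\ell\in I}T_\ell+\lfloor w\rfloor+2$. Write $x=(\xi,t)\in\mathbb R^{n-1}\times\mathbb R$, and take $x_0=0$. For $\ell\in I$ set

$$u_\ell=2\epsilon\sqrt{q_\ell},\qquad\mu_\ell=\Lambda_\ell/(2B).$$

Let $V_\ell\in\mathbb R^{(n-1)\times T_\ell}$ be matrices whose columns, taken together, are orthonormal. They will be chosen below. Define

$$g_\ell(\xi)=\frac{u_\ell^2}{\mu_\ell}\,\bar g\Big(\frac{\mu_\ell}{u_\ell}V_\ell^T\xi\Big),\qquad h_\ell(\xi)=\frac{u_\ell^2}{\mu_\ell}\,\bar h\Big(\frac{\mu_\ell}{u_\ell}V_\ell^T\xi\Big),$$

and

$$f=\sum_{\ell\in I}g_\ell,\qquad f_j=f-\sum_{\ell\in I,\ \ell>j}h_\ell,\qquad c(x)=c_j(x)=t.$$

*Proof of (a).* Different levels act on orthogonal subspaces. By (4.2), for $j<L$,

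$$\|\nabla f_j-\nabla f\|\le2B\epsilon\le\delta_{L-1},\qquad|f_j-f|\le\frac{8B^2\epsilon^2}{\min_{\ell\in I}\Lambda_\ell}\le\delta_{L-1}.$$

For $j\ge L$ the errors vanish. Every $\nabla f_j$ has Lipschitz constant at most $\max_{\ell\in I}2B\mu_\ell\le\Lambda_0$. For $j\ge1$, the difference $D_j$ is zero or $(h_j,0)$, and $\nabla h_j$ has Lipschitz constant $B\mu_j\le\Lambda_j$. Finally,

$$\phi(0)-\inf\phi\le\sum_{\ell\in I}12T_\ell u_\ell^2/\mu_\ell\le\Delta.$$

*Proof of (b).* We fix the columns while the method runs. At a query of level $j$, fix the next column of each $V_\ell$ with $\ell\le j$ that is not yet complete. Choose it orthogonal to all previously fixed columns and to the $\xi$-components of all queries so far, including the present one.

The columns fixed at this query or later are orthogonal to the present $\xi$. Hence all vectors $V_\ell^T\xi$ are already determined. They determine the function values and both exact errors. By (4.1), $\nabla f_j$ lies in the span of the columns fixed so far. Thus the answer does not depend on later choices.

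Once the method has produced $\hat x(w)=(\hat\xi,\hat t)$, choose all remaining columns orthogonal to $\hat\xi$ as well. The dimension is large enough, because there are at most $\lfloor w\rfloor$ queries.

If $N_\ell<T_\ell$, then the last component of $V_\ell^T\hat\xi$ is zero, and $\|\nabla g_\ell(\hat\xi)\|>u_\ell$. A step in $\xi$ does not change the constraint, so $\chi\ge\|\nabla f\|$. Therefore

$$\chi(\hat x(w))^2\ge4\epsilon^2\sum_{\ell\in I:\ N_\ell<T_\ell}q_\ell,$$

which proves (b). □

### 4.2 Methods with Exact Error Information

**Theorem 4.2.** Let $\Lambda_\ell\le\Lambda_0$ for all $\ell$, and let (4.2) hold. For every informed deterministic method and every budget

$$w<\frac\Delta{512B\,\epsilon^2}\sum_{\ell=0}^L2^\ell\Lambda_\ell, \tag{4.3}$$

there is a problem that satisfies Assumptions 2.2 and for which $\chi(\hat x(w))>\epsilon$. Its dimension depends on $w$, $\epsilon$, and the constants in Assumptions 2.2.

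**Proof:** Apply Lemma 4.1 with $I=\{0,\dots,L\}$ and with $q_\ell$ proportional to $2^\ell\Lambda_\ell$. Since $2^j\ge\sum_{\ell\le j}2^{\ell-1}$, we have $w\ge\sum_\ell2^{\ell-1}N_\ell$. Moreover, $T_\ell\ge\Delta\Lambda_\ell/(192B\epsilon^2)$. If $\chi(\hat x(w))\le\epsilon$, then Lemma 4.1(b) gives

$$w\ge\frac12\cdot\frac34\cdot\frac\Delta{192B\epsilon^2}\sum_{\ell\le L}2^\ell\Lambda_\ell.$$

This contradicts (4.3). □

For the same $L$, the quantity $A_L^2$ in (3.7) exceeds the sum in (4.3) by at most the factor $L+1$. The two are comparable if the terms $2^\ell\Lambda_\ell$ increase or decrease geometrically.

**Corollary 4.3.** Let $\gamma>0$, $\theta\in[0,1]$, $M>0$, and $\Lambda,\Delta\ge1$. If $\theta=1$, assume $M\le\Lambda$. Consider the problems of all dimensions that satisfy Assumptions 2.2 with

$$\delta_\ell=M2^{-\ell/\gamma},\qquad\Lambda_\ell=\Lambda2^{-\theta\ell/\gamma}.$$

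Let $W$ be given by (1.2). There is a constant $C$, depending only on $\gamma$ and $\theta$, such that the following holds for all sufficiently small $\epsilon$.

(a) If $\gamma\ne\theta$, the cost of Algorithm 2 is at most $CW(\epsilon)$. The worst-case cost of every informed deterministic method is at least $W(\epsilon)/C$.

(b) If $\gamma=\theta$, the corresponding bounds are $CW(\epsilon)\log^2(M/\epsilon)$ and $W(\epsilon)\log(M/\epsilon)/C$.

The threshold for $\epsilon$ may depend on all parameters of the class.

**Proof:** We write $\asymp$ for equality up to factors that depend only on $\gamma$ and $\theta$. The level $L$ in Theorem 3.6 satisfies $2^L\asymp(M/\epsilon)^\gamma$. Summing a geometric series gives

$$A_L^2\asymp\Lambda(M/\epsilon)^{\max\{\gamma-\theta,0\}}\quad\text{if }\gamma\neq\theta,\qquad A_L^2=\Lambda(L+1)^2\quad\text{if }\gamma=\theta.$$

Furthermore,

$$2^L/\epsilon\asymp\epsilon^{-2}(M/\epsilon)^{\gamma-\theta}M^\theta\epsilon^{1-\theta}.$$

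For small $\epsilon$ we have $M^\theta\epsilon^{1-\theta}\le\Lambda$ and $\eta(\epsilon)\le\Delta$. This proves the upper bounds.

For the lower bounds, let $L$ be the largest level with $\delta_L\ge10B\epsilon$. Again $2^L\asymp(M/\epsilon)^\gamma$. For small $\epsilon$ we have $\Lambda_L=\Lambda(\delta_L/M)^\theta\ge10B\epsilon$, so that (4.2) holds. Evaluating the sum in (4.3) completes the proof. □

### 4.3 Methods That Only Refine

A method *only refines* if the levels of its queries are nondecreasing. Fix $\gamma>0$. Let $\mathcal Q_M$ be the class of problems, of all dimensions, with $\delta_\ell=M2^{-\ell/\gamma}$ and $\Delta=2$ for which every $F_\ell'$ is Lipschitz continuous with constant $2$. Set

$$W_M(\epsilon)=M^\gamma\epsilon^{-2-\gamma}.$$

If $M$ is known, a method that only refines attains the cost $O(W_M(\epsilon))$. For the tolerances $\epsilon=2^{-i}$ in turn, it selects the first level with $\delta_\ell\le\epsilon/6$ and applies a method with $O(\epsilon^{-2})$ evaluations [5] to this model.

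Algorithm 2 attains the same order without knowing $M$, by Corollary 4.3 with $\theta=0$ and $\Lambda=4$. Its constant is independent of $M$. The next theorem shows that no deterministic method that only refines has this property.

**Theorem 4.4.** Consider a deterministic method that only refines. It may know $\gamma$, but it receives neither $M$ nor the exact errors. Suppose that, for some $R\ge1$ and all sufficiently small $\epsilon$, its cost is at most $R\,W_1(\epsilon)$ on every problem in $\mathcal Q_1$.

Then, for every $M\ge2$, there are arbitrarily small tolerances $\epsilon'$ and problems in $\mathcal Q_M$ on which its cost is at least

$$C_\gamma^{-1}\,M^2R^{-1-2/\gamma}\,W_M(\epsilon').$$

The constant $C_\gamma$ depends only on $\gamma$.

**Proof:** In this proof, $\lesssim$ and $\asymp$ hide factors that depend only on $\gamma$. Let $\epsilon$ be small, and let $L$ be the largest level with $2^{-L/\gamma}\ge10B\epsilon$. Apply Lemma 4.1 with

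$$I=\{L\},\qquad\delta_\ell=2^{-\ell/\gamma},\qquad\Lambda_\ell=1,\qquad\Delta=1,\qquad w=2R\,W_1(\epsilon).$$

The resulting problem belongs to $\mathcal Q_1$. With $T=T_L$ we have $2^L\asymp\epsilon^{-\gamma}$ and $T2^L\asymp W_1(\epsilon)$.

By hypothesis $\chi(\hat x(w))\le\epsilon$. Hence the method makes at least $T$ queries of level at least $L$ within the budget $w$. Let $j$ be the level of the $\lceil T/2\rceil$th of these queries, and let $w'$ be the total cost up to and including it. Since the levels do not decrease,

$$\tfrac T2\,2^j\le w,\qquad w'\ge\tfrac T2\,2^L.$$

Thus $2^j\lesssim R\,2^L$ and $w'\gtrsim\epsilon^{-2-\gamma}$. The point $\hat x(w')=(\hat\xi,\hat t)$ depends only on the models of levels at most $j$.

Set $u=(M-1)2^{-j/\gamma}$. Then

$$MR^{-1/\gamma}\epsilon\lesssim u\lesssim M\epsilon, \tag{4.4}$$

and $u\le1/2$ for small $\epsilon$. Add the function

$$\pm u^2\sin\big((\xi_1-\hat\xi_1)/u\big)$$

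to $f$ and to all $f_k$ with $k>j$. The errors of the levels $k\le j$ increase by at most $u\le(M-1)2^{-k/\gamma}$, and the levels $k>j$ remain exact. The Lipschitz constants increase by at most $1$, and the initial gap increases by at most $2u^2$. Hence the new problem belongs to $\mathcal Q_M$.

The method produces the same point $\hat x(w')$ for the new problem. For one of the two signs, $|\partial f/\partial\xi_1|\ge u$ at this point, so that $\chi(\hat x(w'))\ge u$. The cost for the tolerance $\epsilon'=u/2$ is therefore at least $w'$. By (4.4),

$$w'\gtrsim\epsilon^{-2-\gamma}\gtrsim M^2R^{-1-2/\gamma}\,W_M(\epsilon'),$$

and $\epsilon'\to0$ as $\epsilon\to0$. □

In particular, suppose that such a method is within the same factor $R$ of $W_1$ on $\mathcal Q_1$ and of $W_M$ on $\mathcal Q_M$. Then $R^{2+2/\gamma}\ge M^2/C_\gamma$, that is, $R=\Omega(M^{\gamma/(\gamma+1)})$.

## 5 Conclusions

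We have presented an $\ell_1$-merit function SQP method that selects its models by comparing their cost with the decrease of the merit function. Under Assumptions 2.2 it needs no error estimate. For the power laws in Corollary 4.3 with $\gamma\neq\theta$, its asymptotic worst-case cost matches, up to a constant factor, that of the best deterministic first-order method with exact error information. The return to cheaper models is essential for this result: for $\theta=0$, deterministic methods that only refine lose a power of the unknown error constant.

Error bounds keep two roles that these results do not address. They are needed to certify that a tolerance has been reached, which Algorithm 2 cannot do. They may also help on individual problems whose errors vary strongly with $x$, whereas our problem classes are defined by uniform bounds.

Several questions remain open. One is the logarithmic gap for $\gamma=\theta$. The lower bounds do not cover randomized methods or fixed dimensions. Finally, the algorithm is designed for the worst case. It does not use second-order information, its constants have not been optimized, and it has not been tested numerically.
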